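\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,a4}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\renewcommand{\d}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Ent}{{\rm Ent}}
\newcommand{\dist}{{\rm dist}}
\numberwithin{equation}{section}

\begin{document}
\title[Jamming in spatial slotted ALOHA]{Jamming in spatial slotted ALOHA:\\
a first-order phase transition in the large deviations of the throughput}
\author{Claude}
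\date{Autonomous unpublished manuscript}

\begin{abstract}
We study slotted ALOHA for Poisson transmitters on a large torus in dimension
$d\ge2$. An attempt succeeds if the total signal power at its location is at most
$\kappa$. The path-loss function is bounded, non-increasing, of finite range and
of integral one. We ask how an unusually low throughput comes about.

Let the density of attempts lie between $\alpha_0\kappa$ and
$\kappa-M\sqrt\kappa$, where $\alpha_0>1/\e$ and $M$ is a large constant. For
large $\kappa$ this includes the throughput-optimal density. We prove that the
rate function of the throughput is exactly affine on an interval. Conditioned on
a throughput in this interval, the network splits into two macroscopic regions
with an interface of surface order. In one region almost all attempts fail, and
in the other almost all succeed. Both statements hold at finite $\kappa$. To
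leading order as $\kappa\to\infty$, we also identify the two densities and the
volume fractions, and we decide whether too many or too few attempts are made.
To this order, $\kappa/\e$ is the threshold for the appearance of jams.
\end{abstract}
\maketitle

\section{Introduction and main results}

\subsection{Introduction}

In an ALOHA network, every participant decides at random whether to transmit.
A time slot can be wasted in two opposite ways: too few participants try, or so
many try that interference destroys their messages. K\"onig and Kwofie
\cite{KK23} used large-deviation theory to decide which of the two is behind an
unusually low throughput. In their interference-based model, all attempts in a
slot succeed if there are at most $\kappa$ of them, and all fail otherwise. They
found that, at the throughput-optimal access probability, a deviation is most
likely caused by too many attempts.

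That model has no space, and the rate function of the throughput is strictly
convex, since it comes from independent slots. In a wireless network, however,
interference is local. The question then has a geometric side: \emph{where} are
the messages lost? The failures could be scattered over many small hot spots,
the whole network could fall silent, or an entire district could break down.

We show that, in a wide range of parameters, an entire district breaks down.
This is not built into the model. The participants are independent, they
interact only over a bounded distance, and an isolated hot spot has a probability
that does not depend on the size of the network. Nevertheless, conditioning on a
low throughput makes the overloaded places condense into a region of macroscopic
size. In the language of statistical mechanics, the conditioned network is at a
first-order phase transition.

Our contributions are the following. They concern a large threshold $\kappa$
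and a bounded path-loss function of finite range.
\begin{enumerate}
\item[(a)] For $d\ge2$ and densities of attempts between $\alpha_0\kappa$, with
$\alpha_0>1/\e$, and $\kappa-M\sqrt\kappa$, the rate function of the throughput
has an exactly affine piece, with an error term of surface order.
\item[(b)] On this piece, the conditioned network separates into a jammed and a
free region.
\item[(c)] To leading order in $\kappa$, we find the number of attempts in the
conditioned network, also where no jam occurs. This includes the
throughput-optimal access probability.
\end{enumerate}

The main difficulty is the jammed phase. Its density is only just large enough
to block the messages, so the attempts are pressed against a constraint at every
point. We have no cluster expansion and no mixing estimate for this phase, and
no symmetry relates it to the free phase. We therefore use a contour argument
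that needs none of these. An entropy inequality takes their place.

Sections~\ref{sec-model} and~\ref{sec-quant} introduce the model and the
quantities that we study. The results are in Section~\ref{sec-results}, and
earlier work is discussed in Section~\ref{sec-lit}. Section~\ref{sec-crit}
contains the contour argument, and Section~\ref{sec-LD} applies it to ALOHA.
The remaining proofs are in Section~\ref{sec-cond}.

\subsection{Description of the model}\label{sec-model}

We consider one time slot on the torus $\R^d/L\Z^d$, with an integer $L\ge3$.
The participants form a Poisson point process with intensity $b$. Fix a
\emph{path-loss function} $\ell\colon[0,\infty)\to[0,\infty)$ that is
non-increasing, vanishes on $(1,\infty)$ and satisfies
$\int_{\R^d}\ell(|x|)\,\d x=1$. The last two conditions only fix the units of
length and power for a function of finite range.

\medskip\noindent{\bf Access rule.} Each participant makes an attempt with
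probability $p$, independently of the others. The attempts form a Poisson point
process $\omega$ with intensity $bp$.

\medskip\noindent{\bf Success rule.} Given a threshold $\kappa>0$, the attempt
at $x\in\omega$ is successful if
$$
\ell*\omega(x):=\sum_{y\in\omega}\ell(|x-y|)\le\kappa .
$$

For $\kappa>\ell(0)$, this says that the signal-to-interference ratio of a short
link at $x$ is at least $\ell(0)/(\kappa-\ell(0))$. It is the spatial version of
Scenario (IB) of \cite{KK23}. If $\ell$ is constant on $[0,1]$, the successful
attempts are the vertices of a random geometric graph whose degree is below a
given threshold.

\subsection{Quantities and questions of interest}\label{sec-quant}

Let $A_L$ be the number of attempts and $S_L$ the number of successes. The
\emph{throughput} is $S_L/L^d$. For $i\in T:=(\Z/L\Z)^d$, let $A(Q_i)$ and
$S(Q_i)$ be the corresponding numbers in the unit cube $Q_i=i+[0,1)^d$. We want
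to know the probability of the bad event $\{S_L\le sL^d\}$ as $L\to\infty$, and
the appearance of the network on this event.

Write $H(x|y)=x\log\frac xy-x+y$. The \emph{load} is $\alpha=bp/\kappa$, and we
always assume $\alpha\in(0,1)$. We put
\begin{equation}\label{param}
\gamma=1+\log\alpha,\qquad \tau=\kappa H(1|\alpha)=\kappa(\alpha-\gamma),\qquad
\beta_0=\log\frac\alpha\gamma\quad(\text{if }\alpha>1/\e).
\end{equation}

These quantities have a simple meaning. Lowering the density of attempts to
$y\kappa$ costs $\kappa H(y|\alpha)$ per unit volume and gives a throughput of
about $y\kappa$. Raising it to $\kappa$ costs $\tau$ and can give throughput
zero. The tangent from the point $(0,\tau)$ to the curve
$y\mapsto(y\kappa,\kappa H(y|\alpha))$ touches it at $y=\gamma$ and has slope
$-\beta_0$. Such a tangent exists precisely if $\alpha>1/\e$.

\subsection{Our results}\label{sec-results}

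\subsubsection{Large deviations of the throughput}

\begin{theorem}[First-order phase transition]\label{thm-affine}
Let $d\ge2$, $\alpha_0\in(1/\e,1)$ and $\eps\in(0,\frac12)$. There is
$M=M(d,\ell,\alpha_0,\eps)$ with the following property. If
\begin{equation}\label{range}
\alpha_0\kappa\le bp\le\kappa-M\sqrt\kappa ,
\end{equation}
then there are $\beta_c$ and $j_c$ with $|\beta_c/\beta_0-1|\le\eps$ and
$|j_c/\tau-1|\le\eps$ such that, as $L\to\infty$,
\begin{equation}\label{affine}
\log\P\big(S_L\le sL^d\big)=-(j_c-\beta_cs)L^d+O(L^{d-1}),
\end{equation}
uniformly in $s\in[\eps\gamma\kappa,(1-\eps)\gamma\kappa]$. Moreover, the
function $\beta\mapsto\lim_{L\to\infty}L^{-d}\log\E[\e^{-\beta S_L}]$ is not
differentiable at $\beta_c$.
\end{theorem}

The proof is in Section~\ref{sec-proofaffine}.

\begin{remark}[Finite $\kappa$]
In \eqref{affine}, the parameters $\kappa$, $b$ and $p$ are fixed. The constants
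$\beta_c$ and $j_c$ are known only approximately, but the rate is exactly affine
in $s$. This does not follow from the tangent construction above. In $d=1$, where
that construction is the same, a bounded interaction of finite range has no
phase transition.\hfill$\Diamond$
\end{remark}

\begin{remark}[Several slots]
For $N$ independent slots, the probability of at most $sNL^d$ successes in total
is $\exp(-N[(j_c-\beta_cs)L^d+O(L^{d-1})])$, uniformly in $N$. The lower bound
follows from \eqref{affine}. The upper bound follows from Chebyshev's inequality
and \eqref{mgf} below.\hfill$\Diamond$
\end{remark}

\subsubsection{Conditioning on few successes}

For $\Lambda\subset T$, let ${\rm per}(\Lambda)$ be the number of
nearest-neighbour edges between $\Lambda$ and its complement.

\begin{theorem}[A macroscopic jam]\label{thm-sep}
In Theorem~\ref{thm-affine}, $M$ can be chosen such that also the following
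holds. Assume \eqref{range} and let $s=w\gamma\kappa$ with $w\in[\eps,1-\eps]$.
There is a constant $C$, not depending on $L$, such that, with
$\P(\,\cdot\,|\,S_L\le sL^d)$-probability tending to one as $L\to\infty$, some
set $\Lambda\subset T$ satisfies
\begin{gather}
\big||\Lambda|-wL^d\big|\le\eps L^d,\qquad
{\rm per}(\Lambda)\le CL^{d-1},\label{sep1}\\
\sum_{i\in\Lambda}|S(Q_i)-\gamma\kappa|+\sum_{i\notin\Lambda}S(Q_i)
\le\eps\kappa L^d,\label{sep2}\\
\sum_{i\in\Lambda}|A(Q_i)-\gamma\kappa|+\sum_{i\notin\Lambda}|A(Q_i)-\kappa|
\le\eps(\kappa-bp)L^d.\label{sep3}
\end{gather}
\end{theorem}

The proof is in Section~\ref{sec-proofsep}. We call $\Lambda$ the \emph{free}
region and its complement the \emph{jam}. After rescaling to the unit torus,
both have volume of order one and bounded perimeter. For fixed $\alpha$ we have
$\gamma\kappa<bp<\kappa$, so there are too many and too few attempts at the same
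time, in different places. Up to the stated errors, a lower throughput makes the
jam larger and leaves the two densities unchanged.

For throughputs above $\gamma\kappa$, and hence for all positive throughputs if
$\alpha\le1/\e$, there is no jam to leading order.

\begin{theorem}[Silence]\label{thm-silent}
Let $d\ge1$, $\alpha\in(0,1)$, $\max\{0,\gamma\}<y<\alpha$ and $\eps>0$. Let
$\kappa$ be sufficiently large and $bp=\alpha\kappa$. Then, for all large $L$,
$$
\big|L^{-d}\log\P(S_L\le y\kappa L^d)+\kappa H(y|\alpha)\big|\le\eps\kappa .
$$
With $\P(\,\cdot\,|\,S_L\le y\kappa L^d)$-probability tending to one as
$L\to\infty$, both $A_L/L^d$ and $S_L/L^d$ are within $\eps\kappa$ of $y\kappa$.
\end{theorem}

The proof is in Section~\ref{sec-proofsilent}. Theorems~\ref{thm-sep}
and~\ref{thm-silent} immediately give the answer to the question of \cite{KK23}
for the spatial model.

\begin{cor}[Too many or too few attempts]\label{cor-many}
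Let $d\ge2$, $0<y<\alpha<1$ and $y\ne\gamma$. Put $a(y)=y$ if $y>\gamma$, and
$a(y)=1-y(1-\gamma)/\gamma$ if $y<\gamma$. For every $\eps>0$ and all large
$\kappa$, with $bp=\alpha\kappa$,
$$
\lim_{L\to\infty}\P\big(|A_L/L^d-a(y)\kappa|\le\eps\kappa\,\big|\,
S_L\le y\kappa L^d\big)=1 .
$$
Here $a(y)>\alpha$ if and only if $y<\gamma(1-\alpha)/(1-\gamma)$, which
requires $\alpha>1/\e$.
\end{cor}

\subsubsection{Optimal $p$}

The expected throughput $\bar s=\E[S_L]/L^d$ does not depend on $L$, and it
depends on $b$ and $p$ only through $bp$. Let $x_*$ be a maximizing value of $bp$,
and let $\bar s_*$ be the maximum.

\begin{cor}[Bad events at the optimal $p$]\label{cor-opt}
As $\kappa\to\infty$, we have $\bar s_*\sim x_*\sim\kappa$ and
$(\kappa-x_*)/\sqrt\kappa\to\infty$. In particular, if $d\ge2$,
Theorems~\ref{thm-affine} and~\ref{thm-sep} apply to $bp=x_*$ for large
$\kappa$. In this case, fix $w\in(0,1)$ and $\eps>0$, let $\kappa$ be large, and
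condition on $\{S_L\le w\bar s_*L^d\}$. Then, with probability tending to one as
$L\to\infty$, the jam has a volume fraction within $\eps$ of $1-w$, and
$$
\Big|\frac{A_L/L^d-x_*}{\kappa-x_*}-(1-w)\Big|\le\eps .
$$
\end{cor}

The proof is in Section~\ref{sec-proofopt}. Thus a loss of a fixed fraction of
the optimal throughput comes with too many attempts, as in \cite{KK23}. But the
relative surplus tends to zero as $\kappa\to\infty$, and to leading order all of
it sits in the jam.

\begin{remark}[Limitations]
We do not determine the exact endpoints of the affine piece or the shape of the
jam. Theorem~\ref{thm-silent} is a statement to leading order and does not exclude
finer transitions. Fading and path-loss functions of infinite range are not
covered.\hfill$\Diamond$
\end{remark}

\subsection{Literature remarks}\label{sec-lit}

The analysis of bad events that we continue here is from \cite{KK23}. For
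spatial ALOHA and the optimization of its expected performance, see
\cite{BBM06}. Large-deviation principles for functionals of Poisson point
processes go back to \cite{GZ93}. They were developed for wireless networks in
\cite{HJKP16}, and for lower tails of geometric functionals in
\cite{HJT20,HW23}. These works express the rate through an entropy minimization.
We know of no earlier proof that such a rate function for the throughput has an
affine piece. The localization in the upper tail of the number of edges of a
random geometric graph \cite{CH20} is a different effect, in which the surplus
sits in one interaction range. For a first-order transition in the lower tails
of non-geometric random graphs, see \cite{C26}.

The measure $\e^{-\beta S_L}\,\d\P$, normalized, is a continuum Gibbs point
process with a many-body interaction. First-order transitions for such processes
have been proved by symmetry \cite{R71}, by reflection positivity for a boxed
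interaction \cite{HJLP25}, and by Pirogov--Sinai theory \cite{PS75,Z84}. The last
method was used for a Kac interaction in \cite{LMP99}, and for saturated
interactions in \cite{DR23,DR26}. These three papers are the closest to ours. They
control the pure phases either by decay of correlations or by an explicit formula
for the energy. Neither is available to us in the jam.

Section~\ref{sec-crit} uses several known ideas. The contours, and the comparison
of two phases up to a scale that depends on the distance to coexistence, come from
\cite{PS75,Z84}. Ground states are replaced by ensembles, as in \cite{BKL85}, but
we do not assume an expansion for them. We also use the entropy form of Shearer's
inequality \cite{CGFS86} and De Giorgi's device of choosing a good layer by
averaging. Sprinkling is used for lower tails in \cite{HJT20,HW23}.

\section{A criterion for coexistence}\label{sec-crit}

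\subsection{Setting and statement}

Let $\Ncal=\{-1,0,1\}^d$. Distances on $T$ are taken in the maximum norm. We
consider a sequence of lattice models, indexed by $n$, and mostly omit the index.
Each model consists of a number $\tau$, a probability space $(E,\nu)$ and
measurable functions $V\colon E^\Ncal\to[0,K\tau]$ and $W\colon E^\Ncal\to[0,K]$.
Here $K\ge1$ is fixed and $\tau\to\infty$ as $n\to\infty$.

For $\omega\in E^T$, let $V_i$ and $W_i$ be the values of $V$ and $W$ at
$(\omega_{i+j})_{j\in\Ncal}$. Put $\sigma_i=\1\{W_i>\frac12\}$,
$V_\Lambda=\sum_{i\in\Lambda}V_i$ and $W_\Lambda=\sum_{i\in\Lambda}W_i$. For
$h\in\R$ we define
$$
f_L(h)=L^{-d}\log\int\e^{hW_T-V_T}\,\d\nu^T,\qquad
\d\mu_h=\e^{hW_T-V_T-L^df_L(h)}\,\d\nu^T .
$$
The function $f_L$ is smooth and convex, and $f_L'(h)=\mu_h(W_0)\in[0,K]$. We
make two assumptions.

\begin{itemize}
\item[(A1)] There is $t_0>0$ such that, for large $n$, we have
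$V_i+V_j\ge t_0\tau$ whenever $i,j$ are nearest neighbours with
$\sigma_i\ne\sigma_j$.
\item[(A2)] For every $\eps>0$ there is $t(\eps)>0$ such that, for large $n$,
there are measurable sets $E_0,E_1\subset E$ and Markov kernels $R_q$ from $E_q$
to $E$, $q\in\{0,1\}$, with the following properties.
\begin{itemize}
\item[(a)] If $V_i\le t(\eps)\tau$, then $\omega_i\in E_{\sigma_i}$ and
$|W_i-\sigma_i|\le\eps$.
\item[(b)] $\nu(E_q)\ge\e^{-\eps\tau}$ and
$\int_{E_q}\nu(\d x)R_q(x,\cdot)\le\e^{\eps\tau}\nu$.
\item[(c)] Let $\omega_j\in E_q$ for all $j\in i+\Ncal$, and obtain $\omega'$ by
applying $R_q$ independently at some of these sites. Then almost surely
$V_i(\omega')\le V_i(\omega)+\eps\tau$. If $R_q$ is applied at all of them, then
almost surely $V_i(\omega')\le\eps\tau$ and $|W_i(\omega')-q|\le\eps$.
\end{itemize}
\end{itemize}

One should think of $R_q$ as a cheap repair that removes the energy of a
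configuration close to phase $q$.

\begin{prop}[Coexistence]\label{prop-crit}
Let $d\ge2$, assume (A1) and (A2), and let $\eta\in(0,\frac12)$. For all large $n$
there are $h_c,f_c\in[-\eta\tau,\eta\tau]$ and $C_n<\infty$ such that the following
hold for all large $L$.
\begin{itemize}
\item[(i)] $|f_L(h_c)-f_c|\le C_n/L$.
\item[(ii)] For all $w\in[\eta,1-\eta]$,
$$
\mu_{h_c}\big(wL^d-C_nL^{d-1}\le W_T\le wL^d\big)\ge\e^{-C_nL^{d-1}} .
$$
\end{itemize}
Furthermore, for every $c>0$ there is $c'=c'(n,c)$ such that, for all large $L$:
\begin{itemize}
\item[(iii)] With $\mu_{h_c}$-probability at least $1-\e^{-cL^{d-1}}$, we have
$V_T\le\eta\tau L^d$, and some $\Lambda\subset T$ satisfies
${\rm per}(\Lambda)\le c'L^{d-1}$ and $\sum_i|W_i-\1_\Lambda(i)|\le\eta L^d$.
\end{itemize}
\end{prop}

The proof fills the rest of this section. We take two values $h_0<h_1$ of the
field at which phase $0$ and phase $1$ dominate, respectively. At $h_q$ we
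estimate the partition function of phase $q$ in an arbitrary set. These two
estimates together will force $h_1-h_0\le1/L$.

The parameters are chosen in this order: a small $u>0$, a small
$\eps\le\eta/8$, a large integer $r\ge20$, then $n$, and finally $L$. Constants $C$
depend only on $d$, $K$ and $t_0$. Constants $C_n$ may depend on everything but
$L$. The symbol $o(\cdot)$ refers to $n\to\infty$ and is uniform in $L$.

\subsection{The two dominated states}

Apply $R_q$ at all sites. By (A2b) and (A2c), this gives
$f_L(h)\ge qh-3\eps\tau-\eps|h|$ for both values of $q$. Since (A2) holds for every
tolerance, there are $\eps_n\to0$ with
$f_L(h)\ge\max\{0,h\}-\eps_n^2\tau$ for $|h|\le\tau$. Put $h^*=\eps_n\tau$. As
$f_L(0)\le0$, convexity gives
$$
f_L'(-h^*)\le\eps_n,\qquad f_L'(h^*)\ge1-\eps_n .
$$
For $|h|\le h^*$ we have $f_L(h)=o(\tau)$, and
$\mu_h(\e^{V_T})\le\exp(L^d(K|h|-f_L(h)))$. By the inequalities of Jensen and
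Markov,
\begin{equation}\label{lowenergy}
\mu_h(V_0)=o(\tau),\qquad \mu_h\big(V_T\le o(\tau)L^d\big)\ge1-\e^{-L^d}.
\end{equation}
Also, (A2a) implies, for every fixed $\eps'>0$ and large $n$, that
\begin{equation}\label{Wsigma}
|W_i-\sigma_i|\le\eps'+\frac{KV_i}{t(\eps')\tau}.
\end{equation}

Choose $h_0<h_1$ in $[-h^*,h^*]$, depending on $L$, with
$$
f_L'(h_0)=\eps,\qquad f_L'(h_1)=1-\eps,\qquad\text{and put }\Delta=h_1-h_0 .
$$
From now on, $E_q$ and $R_q$ belong to this $\eps$. Use
$|W_0-1|\le1-W_0+2|W_0-\sigma_0|$, together with \eqref{lowenergy},
\eqref{Wsigma} and (A2a). For $q\in\{0,1\}$ and large $n$ we get
\begin{equation}\label{dominate}
\mu_{h_q}(|W_0-q|)\le2\eps,\qquad \mu_{h_q}(\omega_0\notin E_q)\le5\eps .
\end{equation}

For $\Lambda\subset T$, let $\Lambda^\circ=\{i\colon i+\Ncal\subset\Lambda\}$. Let
$\partial\Lambda$ be the set of sites within distance $4$ of both $\Lambda$ and
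$\Lambda^c$. Let $N_q(\Lambda)$ be the number of
$i\in\Lambda\cap\partial\Lambda$ with $\omega_i\notin E_q$. We define
$$
Y_q(\Lambda)=\int\exp\big(h_qW_{\Lambda^\circ}-V_{\Lambda^\circ}
-3^dK\tau N_q(\Lambda)\big)\,\d\nu^\Lambda .
$$

\begin{lemma}[Surface bound]\label{lem-surface}
For large $n$, all $\Lambda\subset T$ and $q\in\{0,1\}$,
$$
\big|\log Y_q(\Lambda)-f_L(h_q)|\Lambda|\big|\le C\eps\tau|\partial\Lambda| .
$$
\end{lemma}

\begin{proof}
Write $\mu=\mu_{h_q}$, let $\mu_\Lambda$ be its marginal on $\Lambda$, and let
$\Ent$ denote relative entropy. Fix an order of $T$. By the chain rule,
$\Ent(\mu|\nu^T)=\sum_ie_i$, where $e_i$ is the mean relative entropy of the law
of $\omega_i$ given all earlier coordinates. Conditioning on fewer coordinates
decreases this mean, so $\Ent(\mu_\Lambda|\nu^\Lambda)\le\sum_{i\in\Lambda}e_i$.
Averaging over the translates of $\Lambda$ gives Shearer's inequality,
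$$
\Ent(\mu_\Lambda|\nu^\Lambda)\le|\Lambda|L^{-d}\Ent(\mu|\nu^T)
=|\Lambda|\big(\mu(h_qW_0-V_0)-f_L(h_q)\big).
$$
By Jensen's inequality and \eqref{dominate},
$$
\log Y_q(\Lambda)\ge|\Lambda^\circ|\,\mu(h_qW_0-V_0)-C\eps\tau|\partial\Lambda|
-\Ent(\mu_\Lambda|\nu^\Lambda).
$$
Since $\Lambda\setminus\Lambda^\circ\subset\partial\Lambda$ and
$\mu(h_qW_0-V_0)=o(\tau)$, the lower bound follows.

The upper bound follows from the lower bound for $\Lambda^c$ once we have shown
\begin{equation}\label{glue}
Y_q(\Lambda)Y_q(\Lambda^c)\le
\exp\big(f_L(h_q)L^d+C\eps\tau|\partial\Lambda|\big).
\end{equation}
Let $\Sigma$ be the complement of $\Lambda^\circ\cup(\Lambda^c)^\circ$, and put
$N=N_q(\Lambda)+N_q(\Lambda^c)$. Obtain $\omega'$ from $\omega$ by applying $R_q$
independently at each site $j$ with $\dist(j,\Sigma)\le1$ and $\omega_j\in E_q$.

Only sites $i$ with $\dist(i,\Sigma)\le2$ can change their $V_i$ or $W_i$, and for
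these $i+\Ncal\subset\partial\Lambda$. For at most $3^dN$ of them, $i+\Ncal$
contains a site $j$ with $\omega_j\notin E_q$; there we use
$V_i(\omega')\le K\tau$. For the others, (A2c) gives
$V_i(\omega')\le V_i(\omega)\1\{i\notin\Sigma\}+\eps\tau$. Hence
$$
(h_qW_{\Sigma^c}-V_{\Sigma^c})(\omega)-3^dK\tau N
\le(h_qW_T-V_T)(\omega')+(\eps\tau+K|h_q|)|\partial\Lambda| .
$$
If $\omega$ has law $\nu^T$, then by (A2b) the law of $\omega'$ is at most
$(1+\e^{\eps\tau})^{|\partial\Lambda|}\nu^T$. Exponentiating and integrating gives
\eqref{glue}.
\end{proof}

\subsection{Contours}

Partition $\Z/L\Z$ into intervals with lengths in $[r,2r]$. Their products are
called \emph{boxes}. The boxes form a discrete torus, in which adjacency and
connectedness include diagonal neighbours. Let $\widehat B$ be the union of the
box $B$ and its adjacent boxes. We call $B$ \emph{hot} if
$V_B>u\tau r^{d-1}$, \emph{bad} if $\widehat B$ contains a hot box, and
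\emph{good} otherwise.

If $B$ is good, then by (A1) at most $Cur^{d-1}$ nearest-neighbour pairs in
$\widehat B$ have different values of $\sigma$. We use the edge-isoperimetric
inequality in the grid \cite{BL91}: a set $X$ that fills at most half of
$\widehat B$ has at least $|X|^{(d-1)/d}/C$ boundary edges inside $\widehat B$.
Thus $\sigma$ takes one value, the \emph{label} of $B$, at all but at most
\begin{equation}\label{minority}
Cu^{d/(d-1)}r^d
\end{equation}
sites of $\widehat B$. We take $u$ so small that this is less than $r^d/2$. Then
adjacent good boxes have the same label.

A \emph{contour} is a connected component of the bad boxes. Its \emph{extent} is
the least $j$ such that it fits into a cube of $j^d$ boxes. For
$1\le j\le1+\log L$, let $G_j$ be the union of the contours of extent at least
$j$. We write $|G_j|$ for its number of \emph{boxes}. For subsets of $T$ denoted by
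other letters, $|\cdot|$ remains the number of sites.

A contour $\Gamma$ of extent less than $j$ can be regarded as a subset of $\Z^d$.
Its \emph{hull} is the complement of the infinite nearest-neighbour component of
$\Gamma^c$. Let $\Gamma^+$ be the set of boxes outside the hull that are adjacent
to $\Gamma$. Since $d\ge2$, the set $\Gamma^+$ is connected; see
\cite[Lemma~2.23]{K86} or \cite{T13}. It consists of good boxes, so it has a single
label.

Every box that is adjacent to the hull and not in it belongs to $\Gamma^+$. Hence
a connected set that avoids $\Gamma^+$ either lies in the hull or has distance at
least two from it. All contours avoid $\Gamma^+$. It follows that two such hulls
are either nested or at distance at least two, and that each has distance at least
two from $G_j$.

Give all boxes of each maximal hull the label of its $\Gamma^+$. Now all boxes
outside $G_j$ are labelled, and adjacent ones have equal labels. Boxes adjacent to
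$G_j$ are good and have kept their label. Let $\Lambda_q\subset T$ be the union of
the boxes with label $q$. We call $\Scal_j=(G_j,\Lambda_0,\Lambda_1)$ the
\emph{$j$-skeleton} of $\omega$.

\begin{lemma}[Peierls bound]\label{lem-peierls}
One can choose $u$, $\eps$ and $r$ such that the following holds for large $n$, with
$\lambda=3^{-d-2}ur^{d-1}\tau$. For every possible value
$\Scal=(G,\Lambda_0,\Lambda_1)$ of $\Scal_j$,
\begin{equation}\label{peierls}
\int_{\{\Scal_j=\Scal\}}\e^{h_0W_{\Lambda_0}+h_1W_{\Lambda_1}-V_T}\,\d\nu^T
\le\exp\Big(\sum_qf_L(h_q)|\Lambda_q|-3\lambda|G|\Big).
\end{equation}
Moreover, summing over these values,
\begin{equation}\label{count}
\sum_\Scal\e^{-\lambda|G|}\le2\exp\big(L^d\e^{-j}/\lambda\big).
\end{equation}
\end{lemma}

\begin{proof}
If $G=\emptyset$, one of the $\Lambda_q$ is $T$, and \eqref{peierls} is trivial.
Let $G\ne\emptyset$. For $5\le m\le r-5$, put
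$$
\Lambda_q^m=\{i\in\Lambda_q\colon\dist(i,G)>m\},\qquad
U_m=\{i\colon m-3\le\dist(i,G)\le m+4\}.
$$
Every site within distance $4$ of $\Lambda_q^m$ lies in $\Lambda_q$, because
$\Lambda_0$ and $\Lambda_1$ are not adjacent. This implies
$\partial\Lambda_q^m\subset U_m\cap\Lambda_q$.

All layers $U_m$ lie in the at most $3^d|G|$ good boxes adjacent to $G$. Consider
such a box, with label $q$. If $\omega_i\notin E_q$ for a site $i$ in it, then
$\sigma_i\ne q$ or $V_i>t(\eps)\tau$. By \eqref{minority}, the box has at most
$Cu^{d/(d-1)}r^d+ur^{d-1}/t(\eps)$ such sites. Each site lies in at most eight
layers. Hence, for every $\omega$ with $\Scal_j=\Scal$, there is an $m$ with
\begin{equation}\label{goodlayer}
\sum_q\big(\eps|\partial\Lambda_q^m|+N_q(\Lambda_q^m)\big)\le\xi r^{d-1}|G|,
\qquad \xi=C\Big(u^{d/(d-1)}+\eps+\frac u{r\,t(\eps)}\Big).
\end{equation}
At least $3^{-d}|G|$ boxes of $G$ are hot, and $V\ge0$. Therefore
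$$
V_T\ge3^{-d}u\tau r^{d-1}|G|+\sum_qV_{(\Lambda_q^m)^\circ}.
$$
The sets $\Lambda_q\setminus(\Lambda_q^m)^\circ$ have at most $Cr^d|G|$ sites, and
$h_q$ and $f_L(h_q)$ are $o(\tau)$.

Now split the integral in \eqref{peierls} according to the first $m$ that satisfies
\eqref{goodlayer}. Each non-empty part is at most
$$
\exp\big((-3^{-d}u+C\xi+o(1))\tau r^{d-1}|G|\big)
\prod_qY_q(\Lambda_q^m)\,\e^{-C\eps\tau|\partial\Lambda_q^m|},
$$
where the last $C$ is the constant of Lemma~\ref{lem-surface}. By that lemma, the
product is at most $\exp(\sum_qf_L(h_q)|\Lambda_q|+o(\tau)|G|)$. Since
$d/(d-1)>1$, we can choose $u$, then $\eps$, then $r$ such that
$C\xi\le3^{-d}u/2$. There are fewer than $r$ values of $m$, and \eqref{peierls}
follows.

A set $G\ne\emptyset$ admits at most $2^{3^d|G|}$ labellings, and $G=\emptyset$
admits two. Each component of $G$ has at least $j$ boxes, and at most $C^l$
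connected sets of $l$ boxes contain a given box. So the sum in \eqref{count} is at
most $2\exp(L^d\sum_{l\ge j}C^l\e^{-\lambda l})$. Since $\lambda\to\infty$, this
gives \eqref{count}.
\end{proof}

\subsection{The transition window is narrow}

\begin{lemma}[Typical configurations]\label{lem-typical}
Let $n$ be large, $h\in[h_0,h_1]$ and
$\max\{\Delta,1/L\}\le D\le\max\{\Delta,1\}$. Let $k$ be the least positive integer
with $\e^{-k}\le D$. With $\mu_h$-probability at least
$1-2k\e^{-DL^d}-\e^{-L^d}$, we have $V_T=o(\tau)L^d$, and the $k$-skeleton satisfies
\begin{equation}\label{typical}
|G_k|\le DL^d,\qquad\sum_{i\in T}|W_i-\1_{\Lambda_1}(i)|=o(1)L^d .
\end{equation}
\end{lemma}

\begin{proof}
Note that $k\le1+\log L$. Let $j\le k$. In \eqref{peierls}, replace both $h_q$ by
$h$. On each side, this changes the exponent by at most $K\Delta L^d$. Adding the
terms for the sites of $G$ changes it by $o(\tau)|G|$. Thus
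$$
\mu_h(\Scal_j=\Scal)\le\exp\big(2K\Delta L^d-2\lambda|G|\big).
$$
By \eqref{count}, $\mu_h(\e^{\lambda|G_j|})\le2\exp((2K\Delta+\e^{-j})L^d)$. By
Markov's inequality, outside an event of probability $2k\e^{-DL^d}$,
$$
|G_j|\le(3KD+\e^{-j})L^d/\lambda\qquad\text{for all }j\le k .
$$
In particular $|G_k|\le4KDL^d/\lambda\le DL^d$.

A contour of extent $j$ has a hull of at most $j^d$ boxes. So the number of boxes in
$G_k$, or in a hull of a contour of extent less than $k$, is at most
$$
\sum_{j\le k}j^d|G_j|\le C(k^{d+1}D+1)L^d/\lambda=o(1)L^d .
$$
Here we used that $k^{d+1}D\le C+D=o(\tau)$, by the choice of $k$.

Every other box $B$ is good and has kept its label. By (A1), $\sigma$ equals this
label throughout $B$, unless $V_i\ge t_0\tau/2$ for some $i\in\widehat B$. On the
event in \eqref{lowenergy}, the latter happens for only $o(1)L^d$ boxes. On that
event we also have $\sum_i|W_i-\sigma_i|=o(1)L^d$, by \eqref{Wsigma}. This proves
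\eqref{typical}.
\end{proof}

\begin{lemma}\label{lem-window}
If $n$ is large, then $\Delta\le1/L$ for all large $L$.
\end{lemma}

\begin{proof}
Suppose that $\Delta>1/L$. Take $h=(h_0+h_1)/2$ and $D=\Delta$ in
Lemma~\ref{lem-typical}. The event $\mathcal T$ described there has probability at
least $\frac12$ if $L$ is large. On $\mathcal T$,
$$
hW_T\le\sum_q\big(h_qW_{\Lambda_q}+(h-h_q)q|\Lambda_q|\big)
+o(1)\Delta L^d+o(\tau)|G_k| .
$$
Since $\eps\le f_L'\le1-\eps$ on $[h_0,h_1]$, we have for both values of $q$
$$
f_L(h_q)+(h-h_q)q\le f_L(h)-\eps\Delta/2 .
$$
Insert these two bounds into \eqref{peierls}. This gives
$$
\mu_h(\mathcal T\cap\{\Scal_k=\Scal\})\le
\exp\big(-(\eps/2-o(1))\Delta L^d-\lambda|G|\big).
$$
Sum over $\Scal$, using \eqref{count} and $\e^{-k}\le\Delta$. For large $n$ we obtain
$\frac12\le2\exp(-\eps\Delta L^d/4)\le2\exp(-\eps L^{d-1}/4)$. This is false for
large $L$.
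\end{proof}

\subsection{Proof of Proposition~\ref{prop-crit}}

Fix a large $n$. Cutting the torus of side $LL'$ into cubes of side $L$ shows that
$|f_{LL'}-f_L|\le C_n/L$ on $[-h^*,h^*]$. So $f_L$ has a limit $f$ there, and
$|f_L-f|\le C_n/L$. Let $h_c$ minimize $f(h)-h/2$ over this interval, and put
$f_c=f(h_c)$. Then $h_c$ and $f_c$ are $o(\tau)$, and (i) holds.

The slope of $f_L(h)-h/2$ is at most $-\frac14$ to the left of $h_0$, and at least
$\frac14$ to the right of $h_1$. Hence $h_c$ is within $C_n/L$ of $[h_0,h_1]$. By
Lemma~\ref{lem-window}, $|h_c-h_0|\le C_n/L$, and so
\begin{equation}\label{compare}
\e^{-C_nL^{d-1}}\mu_{h_0}\le\mu_{h_c}\le\e^{C_nL^{d-1}}\mu_{h_0}.
\end{equation}

For (iii), apply Lemma~\ref{lem-typical} with $h=h_0$ and $D=c''/L$, where $c''$ is
large in terms of $c$ and $C_n$. Take $\Lambda=\Lambda_1$. All boundary edges of
$\Lambda$ lead into $G_k$, so ${\rm per}(\Lambda)\le Cr^{d-1}c''L^{d-1}$. Now use
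\eqref{compare}.

For (ii), let $(\omega,\omega')$ have law $\mu_{h_0}\otimes\mu_{h_1}$. By
\eqref{dominate}, Markov's inequality and $\eps\le\eta/8$, we have
$W_T(\omega)\le wL^d<W_T(\omega')$ with probability at least $\frac12$. Let
$\Theta_j$ exchange $\omega$ and $\omega'$ on the sites with first coordinate in
$\{1,\dots,j\}$. As $j$ runs from $0$ to $L$, the value of $W_T$ at the first
component of $\Theta_j(\omega,\omega')$ moves from $W_T(\omega)$ to $W_T(\omega')$,
in steps of at most $3KL^{d-1}$. So, with probability at least $\frac12$, it visits
$I=[wL^d-3KL^{d-1},wL^d]$ for some $j<L$.

Each $\Theta_j$ preserves $\nu^T\otimes\nu^T$. It changes the logarithm of the
density of $\mu_{h_0}\otimes\mu_{h_1}$ by at most $C_nL^{d-1}$, since there are two
cuts and $\Delta\le1/L$. Therefore
$\frac12\le L\e^{C_nL^{d-1}}\mu_{h_0}(W_T\in I)$, and (ii) follows from
\eqref{compare}.\qed

\section{Proof of the large-deviation asymptotics}\label{sec-LD}

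Put $\delta=1-\alpha$, $\theta=\log(1/\alpha)$ and $H_1=H(1|\alpha)$. The upper bound
in \eqref{range} means $\delta^2\kappa\ge M^2$. It therefore suffices to prove
Theorems~\ref{thm-affine} and~\ref{thm-sep} for large $n$ along an arbitrary sequence
of parameters with $\alpha\in[\alpha_0,1)$ and $\delta^2\kappa\to\infty$. We fix such
a sequence. In Sections~\ref{sec-cells} and~\ref{sec-energy}, any $\alpha_0>0$ and
$d\ge1$ are allowed.

From now on, constants $c,C>0$ depend only on $d$, $\ell$ and $\alpha_0$. We have
$\delta\le\theta\le C\delta$ and $\delta^2/2\le H_1\le C\delta^2$. In particular,
$\tau=\kappa H_1$ is of order $\delta^2\kappa$.

\subsection{Coarse densities}\label{sec-cells}

Let $E$ be the space of finite configurations in $Q_0$, with its universally
completed $\sigma$-field. Let $P_y$ be the Poisson law on $E$ with intensity
$y\kappa$. We identify a configuration on the torus with $(\omega_i)_{i\in T}\in E^T$.

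Divide each unit cube into \emph{cells} of side $2^{-k}$. The \emph{coarse density}
$\rho=\rho_\omega$ equals $\omega(F)/(\kappa|F|)$ on each cell $F$. We write
$\ell*\rho(x)=\int\ell(|x-y|)\rho(y)\,\d y$. The \emph{roughness} of $\omega\in E$ is
$$
\chi(\omega)=\frac1{\delta\kappa}\sup_{x\in\R^d}
\big|\ell*\omega(x)-\kappa\,\ell*\rho_\omega(x)\big| .
$$
It satisfies $\chi(\omega+\omega')\le\chi(\omega)+\chi(\omega')$.

\begin{lemma}\label{lem-rough}
For all $\zeta,M'>0$ and every sufficiently large fixed $k$, we have
$\sup_{y\le1}P_y(\chi>\zeta)\le\e^{-M'\delta^2\kappa}$ for all large $n$.
\end{lemma}

\begin{proof}
Let $\ell_x=\ell(|x-\cdot|)$ on $Q_0$, let $\Pi$ denote averaging over cells, and put
$g_x=\ell_x-\Pi\ell_x$. Then $\int g_x=0$ and
$\delta\kappa\chi(\omega)=\sup_x|\langle\omega,g_x\rangle|$. Only $x\in[-1,2)^d$
matters. For $t\le\sqrt d$, put
$$
e_{x,t}(y)=\ell\big((|x-y|-t)_+\big)-\ell\big(|x-y|+t\big).
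$$
By the layer-cake formula, $\int e_{x,t}\le Ct$. We have
$|g_x|\le e_{x,\sqrt d2^{-k}}$, and $|g_{x'}-g_x|\le e_{x,t}+\Pi e_{x,t}$ if
$|x-x'|\le t$.

Let $x_j$ be the lower corner of the dyadic cube of side $2^{-k-j}$ that contains
$x$. Let $J$ be the least integer with $2^{-J}\le\delta$. We write
$$
g_x=g_{x_0}+\sum_{j=1}^J(g_{x_j}-g_{x_{j-1}})+(g_x-g_{x_J}),
$$
and bound the last term in modulus by $e_{x_J,t}+\Pi e_{x_J,t}$, with
$t=\sqrt d2^{-k-J}$. Let $\mathcal F_j$ be the set of all functions that arise at
level $j$, where these bounds are included in $\mathcal F_J$. Then
$|\mathcal F_j|\le C2^{d(k+j)}$, and every $g\in\mathcal F_j$ satisfies
$|g|\le2\ell(0)$ and $\int|g|\le C2^{-k-j}$. With $\widetilde\omega$ the centred
Poisson measure,
\begin{equation}\label{chain}
\chi(\omega)\le C2^{-k}+\frac2{\delta\kappa}\sum_{j=0}^J
\max_{g\in\mathcal F_j}|\langle\widetilde\omega,g\rangle| .
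\end{equation}

Put $v=30(M'+2)/\zeta$, and note that $2^{j/2}\delta\le2$ for $j\le J$. For
$g\in\mathcal F_j$, the exponential formula for Poisson processes gives
$$
\log\int\exp\big(\pm v2^{j/2}\delta\langle\widetilde\omega,g\rangle\big)\,\d P_y
\le Cv^2\e^{4\ell(0)v}2^{-k}\delta^2\kappa\le\delta^2\kappa ,
$$
if $k$ is large. Hence
$$
P_y\big(|\langle\widetilde\omega,g\rangle|>2^{-j/4}\zeta\delta\kappa/30\big)
\le2\exp\big(-(M'+2^{j/4})\delta^2\kappa\big).
$$
The sum of these bounds over all $j$ and $g$ is at most $\e^{-M'\delta^2\kappa}$ for
large $n$. Outside these events, the right-hand side of \eqref{chain} is at most
$C2^{-k}+\zeta/2\le\zeta$.
\end{proof}

Put $M_0=2\cdot3^d$. By Lemma~\ref{lem-rough} and a diagonal argument, we can let
$k\to\infty$ and $\zeta\to0$ with $n$ so slowly that
\begin{equation}\label{diag}
2^{dk}\le\tau^{1/4},\qquad\sup_{y\le1}P_y(\chi>\zeta^2)\le\e^{-2M_0\tau}.
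\end{equation}

Let $\Hcal(\omega)=\kappa\int_{Q_0}H(\rho_\omega|\alpha)$. We call $\omega\in E$
\emph{tame} if $\chi(\omega)\le\zeta$ and $\Hcal(\omega)\le M_0\tau$. For tame
$\omega$, put $\bar\rho=\rho_\omega$ and $\pi(\omega)=\chi(\omega)/\zeta$. Otherwise,
put $\bar\rho=\alpha$ and $\pi(\omega)=1$. Our single-site measure is
$$
\d\nu=\frac{\e^\psi}z\,\d P_\alpha,\qquad
\psi(\omega)=\kappa\int_{Q_0}H(\bar\rho|\alpha)+M_0\tau\pi(\omega),\qquad
z=\int\e^\psi\,\d P_\alpha .
$$

We claim that
\begin{equation}\label{z}
0\le\log z=o(\tau).
\end{equation}
If $X$ is Poisson with mean $x$, Chernoff's bound gives
$\P(H(X|x)\ge t)\le2\e^{-t}$. Hence
\begin{equation}\label{cellmom}
\E[H(X|x)]\le2,\qquad\E\big[\e^{(1-1/\tau)H(X|x)}\big]\le2\tau .
\end{equation}
Under $P_\alpha$, $\Hcal$ is a sum of $2^{dk}$ independent variables of this form. We
always have $0\le\psi\le2M_0\tau$. On $\{\chi\le\zeta^2\}$ we have
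$$
\psi\le\min\{\Hcal,M_0\tau\}+M_0\tau\zeta\le(1-1/\tau)\Hcal+M_0+M_0\tau\zeta .
$$
So $z\le1+\e^{M_0+M_0\tau\zeta}(2\tau)^{2^{dk}}$, and \eqref{z} follows from
\eqref{diag}.

\subsection{A local energy}\label{sec-energy}

We split $H(\cdot|\alpha)$ into the cost of a deficit and the cost of a surplus,
$$
\phi_-(x)=H(x|\alpha)\1\{x<\alpha\},\qquad\phi_+(x)=H(x|\alpha)\1\{x>\alpha\}.
$$
The idea is to charge a surplus to the places where its interference is felt. For
$\beta\ge0$, let
$$
U_i=\beta S(Q_i)+\kappa\int_{Q_i}\big[\phi_-(\bar\rho)+\ell*\phi_+(\bar\rho)\big]
+2\tau\sum_{j\in i+\Ncal}\pi(\omega_j).
$$
This depends only on $(\omega_j)_{j\in i+\Ncal}$. Since $\ell$ has integral one,
$\sum_iU_i=\beta S_L+\sum_i\psi(\omega_i)$. Therefore
\begin{equation}\label{repr}
\e^{-\beta S_L}\,\d\P=z^{L^d}\e^{-\sum_iU_i}\,\d\nu^T .
\end{equation}

We say that a site $i$ is tame if $\omega_j$ is tame for all $j\in i+\Ncal$. If $i$ is
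not tame, then $U_i\ge2\tau$. Suppose now that $i$ is tame, and write
$m=\ell*\rho$. Then
\begin{equation}\label{field}
|\ell*\omega-\kappa m|\le3^d\zeta\delta\kappa\qquad\text{on }Q_i .
\end{equation}

Next we show that $m$ varies slowly. Let $x,x'\in\overline{Q_i}$ and
$g=\ell(|x-\cdot|)-\ell(|x'-\cdot|)$. Then $\int g=0$ and $\int g^2\le C|x-x'|$. Apply
the inequality $t(\rho-\alpha)\le H(\rho|\alpha)+\alpha(\e^t-1-t)$ with
$t=\pm v\delta g$, and integrate over the cubes $Q_j$, $j\in i+\Ncal$. This gives
\begin{equation}\label{equi}
|m(x)-m(x')|\le\delta\,\varpi(|x-x'|),\qquad
\varpi(t)=C\inf_{v>0}\Big(\frac1v+v\e^{\ell(0)v}t\Big),
\end{equation}
and $\varpi(t)\to0$ as $t\to0$.

Put $\zeta'=3^d\zeta+\varpi(\sqrt d2^{-k})$, which tends to zero. Let $J\subset Q_i$
be the union of the cells on which $m\ge1-\zeta'\delta$ throughout, and let
$F=Q_i\setminus J$. By \eqref{field} and \eqref{equi}, every attempt in $F$ succeeds.
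Thus $S(Q_i)\ge\kappa\int_F\rho$. We combine this with two elementary facts. The
first is
\begin{equation}\label{elem1}
\beta x+\phi_-(x)\ge\alpha(1-\e^{-\beta}),\qquad x\ge0 .
\end{equation}
The second is that $\phi_+$ is convex, so
\begin{equation}\label{elem2}
D(x):=\phi_+(x)-H_1-\theta(x-1)\ge0,\qquad\text{and}\qquad D+\phi_-=H(\cdot|1).
\end{equation}
In particular, $\ell*\phi_+(\rho)\ge H_1-\theta\zeta'\delta$ on $J$. Using
\eqref{elem1} on $F$ and Jensen's inequality for $\phi_+$, we obtain
\begin{equation}\label{Ulower}
U_i\ge\kappa\alpha(1-\e^{-\beta})|F|+\tau|J|-\kappa\theta\zeta'\delta
+\kappa\int_F\phi_+(m).
\end{equation}
Note that $\kappa\theta\zeta'\delta=o(\tau)$. With \eqref{z} and \eqref{repr}, this
yields, uniformly in $L$ and $\beta\ge0$,
\begin{equation}\label{mgfupper}
L^{-d}\log\E[\e^{-\beta S_L}]\le-\min\{\tau,\kappa\alpha(1-\e^{-\beta})\}+o(\tau).
\end{equation}

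\subsection{Verification of (A1) and (A2)}\label{sec-verify}

Now let $\alpha_0>1/\e$, and take $\beta=\beta_0$ in $U_i$. Then $\gamma\ge c$,
$c\delta^2\le\beta_0\le C\delta^2$, and $\alpha(1-\e^{-\beta_0})=H_1$. We define
$$
V_i=U_i-\tau+\kappa\theta\zeta'\delta,\qquad W_i=\frac{S(Q_i)}{\gamma\kappa}.
$$
If $i$ is not tame, then $V_i\ge\tau$. If $i$ is tame, \eqref{Ulower} gives
\begin{equation}\label{Vlower}
V_i\ge\kappa\int_F\phi_+(m)\ge0 .
\end{equation}
Choose $r_0>0$ with $\ell(r_0)>0$. A set of diameter $r_0$ that contains a successful
attempt contains at most $\kappa/\ell(r_0)$ attempts. So $S(Q_i)\le C\kappa$, and hence
$W_i\le C$ and $V_i\le C\tau$. We are in the setting of Section~\ref{sec-crit}.

For tame $i$, \eqref{elem2} gives the formula
\begin{equation}\label{Vjam}
V_i=\beta_0S(Q_i)+\kappa\int_{Q_i}\big[\phi_-(\rho)+\ell*D(\rho)
+\theta(m-1+\zeta'\delta)\big]+2\tau\sum_{j\in i+\Ncal}\pi(\omega_j).
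\end{equation}
If in addition $F=Q_i$, then $S(Q_i)=\kappa\int_{Q_i}\rho$. Put
$D'(x)=\beta_0x+\phi_-(x)-H_1$. By \eqref{elem1}, $D'\ge0$, and
$D'+\phi_+=H(\cdot|\gamma)$. In this case,
\begin{equation}\label{Vfree}
V_i=\kappa\int_{Q_i}\big[D'(\rho)+\ell*\phi_+(\rho)+\theta\zeta'\delta\big]
+2\tau\sum_{j\in i+\Ncal}\pi(\omega_j).
\end{equation}

Put $y_0=1$ and $y_1=\gamma$. For $a\in(0,a_0]$, with a small constant $a_0$, let
$$
E_q(a)=\Big\{\omega\in E\colon\kappa\int_{Q_0}H(\rho_\omega|y_q)\le a^2\tau,\
\chi(\omega)\le a^2\zeta\Big\}.
$$
We have $H(x|y)\ge(\sqrt x-\sqrt y)^2$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{L1}
\int_{Q_0}|\rho_\omega-y_q|\le Ca\delta,\qquad\omega\in E_q(a).
\end{equation}
Also $H(x|\alpha)=H(y_q|\alpha)+(x-y_q)\log(y_q/\alpha)+H(x|y_q)$, where
$H(y_q|\alpha)\le H_1$ and $|\log(y_q/\alpha)|\le C\delta$. Hence all
$\omega\in E_q(a)$ are tame, and
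\begin{equation}\label{psi}
|\psi-\kappa H(y_q|\alpha)|\le Ca\tau\qquad\text{on }E_q(a).
\end{equation}

\begin{lemma}[Low energy]\label{lem-low}
There is $c_1>0$ such that, for $a\le a_0$ and large $n$, the bound
$V_i\le c_1a^2\tau$ implies $\omega_i\in E_{\sigma_i}(a)$ and
$|W_i-\sigma_i|\le Ca$. Moreover, (A1) holds.
\end{lemma}

\begin{proof}
Such a site $i$ is tame. Suppose that $m=\alpha+\delta/2$ somewhere in
$\overline{Q_i}$. By \eqref{equi}, we then have
$\alpha+\delta/4\le m\le\alpha+3\delta/4$ on a subset of $Q_i$ of volume at least
$c$. This subset lies in $F$, and $\phi_+(m)\ge c\delta^2$ on it. By \eqref{Vlower},
$V_i\ge c\tau$, which is impossible for small $c_1$. As $m$ is continuous, two cases
remain. In both we use that $\int_{Q_i}\ell*g\ge c\int_{Q_i}g$ for $g\ge0$.

\emph{Case 1: $m<\alpha+\delta/2$ on $\overline{Q_i}$.} Then $F=Q_i$, and
\eqref{Vfree} gives
$$
\kappa\int_{Q_i}H(\rho|\gamma)+\tau\pi(\omega_i)\le CV_i .
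$$
For small $c_1$, this means $\omega_i\in E_1(a)$. By \eqref{L1}, $|W_i-1|\le Ca$.

\emph{Case 0: $m>\alpha+\delta/2$ on $\overline{Q_i}$.} By \eqref{Vlower},
$\tau|F|\le CV_i$. The term $\theta(m-1+\zeta'\delta)$ in \eqref{Vjam} is non-negative
on $J$ and at least $-\theta\delta$ on $F$. With \eqref{elem2}, we get
$$
\beta_0S(Q_i)+\kappa\int_{Q_i}H(\rho|1)+\tau\pi(\omega_i)\le CV_i .
$$
For small $c_1$, this means $\omega_i\in E_0(a)$. Since $\beta_0\kappa\ge c\tau$, it
also gives $W_i\le Ca$.

If $a_0$ is small, then $\sigma_i=q$ in Case $q$. The closed cubes of nearest
neighbours share a face, so they cannot be in different cases. This proves (A1) with
$t_0=c_1a_0^2$.
\end{proof}

We now check (A2) for $E_q=E_q(a)$, with $Ca$ in place of $\eps$. This suffices, since
$a$ can be taken arbitrarily small. Part (a) is Lemma~\ref{lem-low}.

\medskip\noindent\emph{The mass of $E_q$.} By \eqref{diag} and \eqref{cellmom},
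$P_{y_q}(E_q)\to1$. On $E_q$,
$$
\log\frac{\d P_{y_q}}{\d P_\alpha}
=\kappa\int_{Q_0}\big[H(\rho|\alpha)-H(\rho|y_q)\big]\le\psi .
$$
Hence $\nu(E_q)\ge P_{y_q}(E_q)/z=\e^{-o(\tau)}$.

\medskip\noindent\emph{The free phase.} Let $R_1$ be the identity kernel, so the rest
of (b) is trivial. If $\omega_j\in E_1$ for all $j\in i+\Ncal$, then
$m\le\gamma+Ca\delta$ on $Q_i$, by \eqref{L1}. So $F=Q_i$ and $|W_i-1|\le Ca$. Since
$D'$ and $\phi_+$ are at most $H(\cdot|\gamma)$, \eqref{Vfree} gives
$V_i\le Ca\tau$. This proves (c) for $q=1$.

\medskip\noindent\emph{The jammed phase.} By \eqref{L1}, there is a constant $C_0$ such
that $m\ge1-C_0a\delta$ on $Q_i$ whenever $\omega_j\in E_0$ for all $j\in i+\Ncal$.
Put $v=(C_0+2)a\delta$. Let $\xi$ have law $P_v$, conditioned on the event
$$
\chi(\xi)\le\zeta^2,\qquad|\rho_\xi-v|\le a\delta\ \text{ on }Q_0 .
$$
By Chebyshev's inequality, the second condition fails with $P_v$-probability at most
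$C2^{2dk}/(a\delta\kappa)$. By \eqref{diag}, the event therefore has probability at
least $\frac12$ for large $n$. Let $R_0(\omega,\cdot)$ be the law of $\omega+\xi$.

For $x\ge0$ and $t\in[0,1]$ we have $H(x+t|1)\le C(H(x|1)+t^2)$. Together with the
subadditivity of $\chi$, this shows that $R_0$ maps $E_0(a)$ into $E'=E_0(C_1a)$, for
some constant $C_1\ge1$. We take $a\le a_0/C_1$. By \eqref{L1}, on $E'$,
$$
\frac{\d P_{\alpha+v}}{\d P_\alpha}=(1+v/\alpha)^{\omega(Q_0)}\e^{-v\kappa}
\le\exp\Big(\frac v\alpha\big(\omega(Q_0)-\alpha\kappa\big)\Big)\le\e^{Ca\tau}.
$$
Using \eqref{psi} twice, we obtain for measurable $B\subset E'$
$$
\int_{E_0}\nu(\d\omega)R_0(\omega,B)\le\frac2z\,\e^{\tau+Ca\tau}P_{\alpha+v}(B)
\le\e^{Ca\tau}\nu(B).
$$
This completes (b).

If $\omega_j\in E'$ for all $j\in i+\Ncal$, then \eqref{Vjam}, \eqref{elem2} and
\eqref{L1} give
\begin{equation}\label{VS}
|V_i-\beta_0S(Q_i)|\le Ca\tau .
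\end{equation}
Adding attempts never turns a failure into a success. So applying $R_0$ at some sites
increases $S(Q_i)$ by at most $Ca\delta\kappa$, and by \eqref{VS} it increases $V_i$ by
at most $Ca\tau$. If $R_0$ is applied at all sites of $i+\Ncal$, then afterwards
$m\ge1+a\delta$ on $Q_i$. By \eqref{field}, all attempts in $Q_i$ then fail. So
$W_i=0$, and $V_i\le Ca\tau$ by \eqref{VS}. This proves (c) for $q=0$.

\subsection{Proof of Theorem~\ref{thm-affine}}\label{sec-proofaffine}

Apply Proposition~\ref{prop-crit} with a small $\eta\le\eps$, and put
$$
\beta_c=\beta_0-\frac{h_c}{\gamma\kappa},\qquad
j_c=\tau-\kappa\theta\zeta'\delta-\log z-f_c .
$$
For small $\eta$ and large $n$, these satisfy the stated bounds. In particular
$\beta_c>0$. By \eqref{repr} and Proposition~\ref{prop-crit}(i),
\begin{equation}\label{mgf}
\d\mu_{h_c}=\frac{\e^{-\beta_cS_L}}{\E[\e^{-\beta_cS_L}]}\,\d\P,\qquad
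\log\E[\e^{-\beta_cS_L}]=-j_cL^d+O(L^{d-1}).
\end{equation}
Hence
$$
\P(S_L\le sL^d)=\e^{-j_cL^d+O(L^{d-1})}\,
\mu_{h_c}\big(\e^{\beta_cS_L}\1\{S_L\le sL^d\}\big).
$$
The last factor is at most $\e^{\beta_csL^d}$. By Proposition~\ref{prop-crit}(ii) with
$w=s/(\gamma\kappa)$, it is at least $\e^{\beta_csL^d-O(L^{d-1})}$. This is
\eqref{affine}.

The limit $\Psi(\beta)=\lim_LL^{-d}\log\E[\e^{-\beta S_L}]$ exists, because the
variables $S(Q_i)$ are bounded and local. By \eqref{affine},
$\Psi(\beta)\ge-j_c-(\beta-\beta_c)s$ for all $\beta\ge0$ and all $s$ in an interval.
By \eqref{mgf}, equality holds at $\beta_c$. So $\Psi$ is not differentiable
there.\qed

\section{Optimizing and conditioning}\label{sec-cond}

\subsection{Proof of Theorem~\ref{thm-sep}}\label{sec-proofsep}

We continue with the notation of Section~\ref{sec-proofaffine}, and write
$\P'=\P(\,\cdot\,|\,S_L\le sL^d)$. By \eqref{affine} and \eqref{mgf},
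$$
\d\P'\le\e^{O(L^{d-1})}\,\e^{\beta_c(S_L-sL^d)}\1\{S_L\le sL^d\}\,\d\mu_{h_c}.
$$
This has two consequences, each with $\P'$-probability tending to one. First,
$(w-\eta)L^d\le W_T\le wL^d$. Second, the event in
Proposition~\ref{prop-crit}(iii) occurs, if $c$ is taken large there. For small $\eta$,
the resulting set $\Lambda$ satisfies \eqref{sep1} and \eqref{sep2}.

For \eqref{sep3}, fix a small $a>0$. Call $i$ \emph{regular} if $V_i\le c_1a^2\tau$ and
$\sigma_i=\1_\Lambda(i)$. At most $C\eta a^{-2}L^d$ sites are not regular. By
Lemma~\ref{lem-low} and \eqref{L1}, a regular site contributes at most
$Ca\delta\kappa$ to \eqref{sep3}.

For $v>0$, put $X_i=(|A(Q_i)-\alpha\kappa|-v\e^v\delta\kappa)_+$. Any site contributes
at most $(v\e^v+C)\delta\kappa+X_i$. Since
$\E[\e^{\pm v\delta(A(Q_i)-\alpha\kappa)}]\le\exp(v^2\e^v\delta^2\kappa)$, we have
$\E[\e^{v\delta X_i}]\le3$. By independence,
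$$
\P\Big(\sum_iX_i>a\delta\kappa L^d\Big)\le
\big(3\e^{-va\delta^2\kappa}\big)^{L^d}\le\e^{-3\tau L^d},
$$
if $v=C/a$ with $C$ large. By \eqref{affine}, $\P(S_L\le sL^d)\ge\e^{-2\tau L^d}$ for
large $L$. So the event in the last display has $\P'$-probability tending to zero.
Outside it, the left-hand side of \eqref{sep3} is at most
$$
\big(Ca+C\eta a^{-2}(v\e^v+C)\big)\delta\kappa L^d .
$$
Now choose first $a$ and then $\eta$ small, and recall that
$\delta\kappa=\kappa-bp$.\qed

\subsection{Proof of Theorem~\ref{thm-silent}}\label{sec-proofsilent}

Here $o(1)$ refers to $\kappa\to\infty$. Since $S_L\le A_L$ and $A_L$ is Poisson,
\begin{equation}\label{silentlower}
\liminf_{L\to\infty}L^{-d}\log\P(S_L\le y\kappa L^d)\ge-\kappa H(y|\alpha).
\end{equation}
Let $u\in\R$ be so close to zero that $\alpha'=\alpha\e^u$ satisfies
$1+\log\alpha'<y<\alpha'<1$. Put $\beta=\log(\alpha'/y)>0$. Then
$\alpha'(1-\e^{-\beta})=\alpha'-y<H(1|\alpha')$. The weight $\e^{uA_L}$ changes the
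load from $\alpha$ to $\alpha'$ and produces the factor
$\e^{\kappa(\alpha'-\alpha)L^d}$. So \eqref{mgfupper}, at load $\alpha'$, gives
$$
\E\big[\e^{-\beta S_L+uA_L}\big]\le\exp\big(-\kappa L^d(\alpha-y-o(1))\big).
$$
Equivalently,
$$
\E\Big[\e^{\beta(y\kappa L^d-S_L)+u(A_L-y\kappa L^d)}\Big]
\le\exp\big(-\kappa L^d(H(y|\alpha)-o(1))\big).
$$
With $u=0$, Chebyshev's inequality gives the upper bound that matches
\eqref{silentlower}. It also shows that $\{S_L\le(y-\eps)\kappa L^d\}$ has a rate that
is larger by $\kappa(\beta\eps-o(1))$. With small fixed $u$ of either sign, it shows
that
$$
\{S_L\le y\kappa L^d,\ |A_L-y\kappa L^d|\ge\eps\kappa L^d\}
$$
has a rate that is larger by $\kappa(|u|\eps-o(1))$. For large $\kappa$, both events
are therefore negligible under the conditioning.\qed

\subsection{Proof of Corollary~\ref{cor-opt}}\label{sec-proofopt}

By the Mecke formula, the expected throughput at $bp=x$ is
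$\bar s(x)=x\,\P(\ell(0)+I_x\le\kappa)$. Here $I_x$ is the power received at the origin
from a Poisson process with intensity $x$. It has mean $x$ and variance
$x\int\ell(|y|)^2\,\d y$, and it is stochastically increasing in $x$.

Chebyshev's inequality gives $\bar s(\kappa-\kappa^{2/3})\sim\kappa$. It also gives
$\bar s(x)\le Cx^2/(x-\kappa)^2\le C\kappa^{2/3}$ for $x\ge\kappa+\kappa^{2/3}$. Fix
$M>0$. By the central limit theorem and monotonicity, there is $c_M>0$ such that
$\P(I_x>\kappa)\ge c_M$ for all $x\ge\kappa-M\sqrt\kappa$ and large $\kappa$. Hence
$x_*<\kappa-M\sqrt\kappa$ for large $\kappa$. Since $\bar s(x)\le x$, the first
assertions follow.

At $bp=x_*$ we have $\gamma\to1$ and $(1-\gamma)/(1-\alpha)\to1$. So
$w'=w\bar s_*/(\gamma\kappa)$ tends to $w$. Apply Theorem~\ref{thm-sep} with $w'$ and a
small tolerance $\eps'$. By \eqref{sep1} and \eqref{sep3},
$$
\big|A_L/L^d-\kappa\big(1-w'(1-\gamma)\big)\big|\le C\eps'(\kappa-x_*)
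$$
with conditional probability tending to one. Finally,
$\kappa(1-w'(1-\gamma))-x_*=(1-w+o(1))(\kappa-x_*)$.\qed

\end{document}
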